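# Tight Bounds on the Number of Trees for the $p$-Wasserstein Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

Lahn, Raghvendra, Saarinen and Shirzadian approximate the $p$-Wasserstein distance on an $n$-point metric within an expected factor of $O(\log n)$. They do so by replacing each ground distance with its minimum over $p$ independent random hierarchically well-separated trees. We determine how far this can be improved when the trees dominate the metric and are drawn without knowledge of the masses, but may be correlated. First, $\Theta(\sqrt p)$ trees are necessary and sufficient. With $O(\sqrt p)$ trees the factor remains $O(\log n)$, and with fewer than $\sqrt p$ trees the estimate can be too large by a polynomial factor. For $1\le p\le 4$ we find the exact number of trees. Second, for integer $p\ge2$, the best factor achievable with $p$ trees is $\Theta(1+\log n/\log p)$. Third, in metrics of doubling dimension $\lambda$, we show that $O(\sqrt p)$ trees achieve the factor $O(p\lambda)$, which does not depend on $n$. For fixed $p$ and any fixed number of trees, the linear dependence on $\lambda$ is optimal.

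## 1. Introduction

Let $(X,\mathrm d)$ be a metric space with $n\ge2$ points, and let $p\ge1$ be real. For probability distributions $\mu,\nu$ on $X$, the *$p$-Wasserstein distance* is

$$W_p(\mu,\nu):=\min_\sigma\Big(\sum_{x,y\in X}\sigma(x,y)\,\mathrm d(x,y)^p\Big)^{1/p},$$

where $\sigma$ ranges over the couplings of $\mu$ and $\nu$.

Unless stated otherwise, a *tree* is an ultrametric $\rho$ on $X$ with $\rho\ge \mathrm d$. Rounding its values up to powers of two gives a hierarchically well-separated tree (HST). A family $\mathcal T$ of trees defines the cost $\mathrm d_{\mathcal T}(x,y):=\min_{\rho\in\mathcal T}\rho(x,y)$. Using this cost in place of $\mathrm d$ gives an estimate $W_{\mathcal T,p}\ge W_p$.

We measure a random family $\mathcal T$ in two ways.

- Its *$p$-distortion* is the least $\alpha$ such that $\mathbb E[\mathrm d_{\mathcal T}(x,y)^p]^{1/p}\le\alpha\,\mathrm d(x,y)$ for all $x,y$.
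- Its *approximation factor* is the least $\alpha$ such that $\mathbb E[W_{\mathcal T,p}(\mu,\nu)]\le\alpha\,W_p(\mu,\nu)$ for all $\mu,\nu$.

Jensen's inequality, applied to an optimal coupling, shows that the approximation factor is at most the $p$-distortion. We prove upper bounds on the $p$-distortion and lower bounds on the approximation factor, so each theorem applies to both.

**Independent Trees:** For $p=1$, one random tree has distortion $O(\log n)$ (Fakcharoenphol et al., 2004). For integer $p\ge2$, Lahn et al. (2025) showed that $p$ independent copies of this tree have $p$-distortion $O(\log n)$. They used the trees in a closest pair data structure, which gives a near-quadratic time transport algorithm.

Fewer copies do not suffice, whatever distribution is used. On the path $\{0,\dots,L\}$, every tree stretches some edge to length at least $L$. Hence some fixed edge is stretched this much with probability at least $1/L$, and $m$ independent copies have $p$-distortion at least $L^{1-m/p}$.

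**Tree Covers:** A tree cover is a deterministic family of dominating weighted trees that approximates every distance. Chen, Tan and Xu (2026a) proved that covers of constant size need polynomial stretch. For fixed size $m$, the optimal stretch is now known to be $n^{\Theta(1/m^2)}$. The lower bound is due to Chen, Huang, Tan and Xu (2026), and the upper bound to Petruschka, Petruschka and Tzalik (2026). In $\mathbb R^k$, a stretch independent of $n$ requires $k$ trees (Chen, Tan and Xu, 2026b; Chervonenkis and Kupavskii, 2026).

Tree covers therefore cannot give a logarithmic factor in general metrics when the number of trees depends only on $p$. This leaves the following question.

*If the trees may be correlated, how many are needed to approximate the $p$-Wasserstein distance, and what factor can they achieve?*

### 1.1. Our Results

Constants hidden by asymptotic notation are absolute unless a subscript indicates otherwise, and $\log$ is base two.

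**General Metrics:** Correlation can reduce either the number of trees or the distortion.

**Theorem 1.1.** *Let $p\ge1$ and let $m\ge32\sqrt p$ be an integer. Every $n$-point metric has a random family of $m$ trees with $p$-distortion*
$$O\Big(1+\frac{\log n}{\log(m^2/p)}\Big).$$
*For $p\le4$, three trees suffice for $p$-distortion $O(\log n)$.*

The proof builds on a labeling rule of Petruschka et al. (2026). Their rule merges $N$ trees into $O(\sqrt N)$ trees, provided that every point has a *home* tree that preserves all distances from it. The resulting stretch is governed by the worst point, which can be polynomially bad. We modify the rule so that a pair relies only on points that are at least as good as its worse endpoint.

**Doubling Metrics:** Our main technical result removes the dependence on $n$. For a partition $P$ of $X$, let $P(x)$ be the part containing $x$. Let $\phi_P(x):=\mathrm d(x,X\setminus P(x))$, where the distance to the empty set is $\infty$.

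For $\beta\ge1$, call $X$ *$\beta$-decomposable* if, for every $R>0$, there is a random partition $P$ into parts of diameter at most $R$ such that $\Pr[\phi_P(x)\ge R/\beta]\ge1/2$ for all $x$. Metrics of doubling dimension at most $\lambda$, where $\lambda\ge1$, are $O(\lambda)$-decomposable (Gupta et al., 2003).

**Theorem 1.2.** *For every $p\ge1$, every finite $\beta$-decomposable metric has a random family of at most $46\sqrt p$ trees with $p$-distortion $O(p\beta)$. In doubling dimension at most $\lambda$, the $p$-distortion is therefore $O(p\lambda)$.*

Here the number of trees is independent of the dimension. As noted above, this is impossible for worst-case stretch. The proof makes the labels constant on most small balls, so that new homes can be chosen inside those balls. Each home then has to serve only a few distance scales.

**Lower Bounds:** The next theorem allows any joint distribution of the trees.

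**Theorem 1.3.** *Let $p\ge1$ and $m\ge1$.*

*(a) Let $k=\max\{1,m(m-1)\}$. If $p>k$, then for infinitely many $n$ there is an $n$-point subset of $(\mathbb R^k,\ell_\infty)$ on which every random family of $m$ trees has approximation factor $\Omega\big(n^{(1/k-1/p)/2}\big)$.*

*(b) For every $n\ge 2$, there is an $n$-point metric on which every random family of $m$ trees has approximation factor $\Omega(\log n/\log(2m))$.*

*For families of $m$ arbitrary dominating weighted trees, with Steiner vertices allowed, both parts hold with $2m$ in place of $m$.*

A lower bound of order $\sqrt p$ on the number of trees needed for small $p$-distortion also follows from Chen, Huang, Tan and Xu (2026) by a union bound. Our direct proof gives the threshold $m(m-1)$, which is exact for $m=2$, and applies to the transport estimate itself. Part (b) adapts the girth argument for tree covers (Bartal et al., 2022).

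Together with the bounds of Fakcharoenphol et al. (2004) and Lahn et al. (2025), these theorems give the following answer.

**Corollary 1.4.** *Let $m(p)$ be the least number of trees that achieves approximation factor $O_p(\log n)$ on all $n$-point metrics. Then*
$$\sqrt p\le m(p)\le\lceil32\sqrt p\,\rceil.$$
*Moreover, $m(1)=1$, $m(p)=2$ for $1<p\le2$, and $m(p)=3$ for $2<p\le4$. For integer $p\ge2$, the best factor that $p$ trees achieve on all $n$-point metrics is $\Theta(1+\log n/\log p)$.*

Theorem 1.3 also limits improvements to Theorem 1.2. The spaces in part (a) have doubling dimension $O(p)$, so $\sqrt p$ trees are needed already in that dimension. Every $n$-point metric has doubling dimension at most $\log n$, so part (b) gives a factor of $\Omega(\lambda/\log(2m))$.

**Remark:** The lower bounds concern the estimate $W_{\mathcal T,p}$, and not the true cost of a plan that attains it. We do not determine the leading constant of $m(p)$. We also leave open the optimal dependence of the factor on $m$ when $32\sqrt p\le m\le p^{1/2+o(1)}$.

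## 2. A Distance Based on $O(\sqrt p)$ Trees

In this section, we prove Theorem 1.1. Section 2.1 gives the labeling rule, and Section 2.2 recalls the random tree to which we apply it. Sections 2.3 and 2.4 prove the two parts of the theorem.

We write $B(x,t)$ for the closed ball of radius $t$ around $x$. We will use the following consequence of $\mathbb E[Z^p]=\int_0^\infty pt^{p-1}\Pr[Z>t]\,dt$ for a random variable $Z\ge0$:

$$\Pr[Z>t]\le(t_0/t)^{2p}\ \text{ for all }t\ge t_0\quad\Longrightarrow\quad\mathbb E[Z^p]\le2t_0^p.\tag{1}$$

### 2.1. Labeling Rule

A *profile* is a pair $(h,\kappa)$ consisting of a *home* $h\in[N]$ and a vector of *keys* $\kappa\in[0,\infty]^N$. The greedy row and column rule in the next proof is due to Petruschka et al. (2026, Claim 8). We arrange their recursion so that the conclusion holds for every *ordered* pair of profiles.

**Lemma 2.1.** *Let $N=4^k$ with $k\ge1$. There are $8(\sqrt N-1)$ functions $F_i$ from profiles to $[N]$ with the following property. For any profiles $(h,\kappa)$ and $(h',\kappa')$, there are $i$ and $a$ such that*
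$$F_i(h,\kappa)=F_i(h',\kappa')=a\qquad\text{and}\qquad\kappa_a\le\kappa_{h'}.$$

*Proof.* Identify $[N]$ with the words of length $k$ over $\{1,2,3,4\}$. For each position $j\in[k]$, arrange the words $w$ of length $k-j$ in a fixed square array of side $2^{k-j}$. For each letter $c$, the *group* $(j,c)$ has one function for each row and one for each column of this array. The total number of functions is $\sum_{j=1}^k8\cdot2^{k-j}=8(\sqrt N-1)$.

To evaluate group $(j,c)$ on $(h,\kappa)$, replace each entry $w$ of the array by the word $h_1\cdots h_{j-1}cw$. There are two cases.

- If $h_j=c$, then $h$ is an entry. The function of a column returns the entry of that column in the row of $h$. The function of a row returns the entry of that row in the column of $h$.
- If $h_j\ne c$, scan the entries in increasing order of key, breaking ties lexicographically. Select an entry if its row and its column contain no selected entry so far. In the end, every row and every column contains exactly one selected entry, and its function returns that entry.

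If $h=h'$, the functions of group $(k,h_k)$ return $h$ on both profiles.

Otherwise, let $j$ be the first position where $h$ and $h'$ differ, and consider group $(j,h'_j)$. Both profiles use the same array. The profile $(h',\kappa')$ follows the first case and $(h,\kappa)$ follows the second. Some selected entry $a$ shares a row or a column with $h'$ and is scanned no later than $h'$. Thus $\kappa_a\le\kappa_{h'}$. If $a$ and $h'$ share a row, the function of the column of $a$ returns $a$ on both profiles. If they share a column, the function of the row of $a$ does so. $\square$

### 2.2. Random Trees

The *stretch of a tree $\rho$ at a point $x$* is $s_\rho(x):=\max_{y\ne x}\rho(x,y)/\mathrm d(x,y)$. The next lemma records bounds of Mendel and Naor (2007) and Fakcharoenphol et al. (2004). Appendix A derives both for the same distribution.

**Lemma 2.2.** *Every $n$-point metric has a random tree $\rho$ such that:*

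*(T1) $\Pr[s_\rho(x)>t]\le1-n^{-128/t}$ for all $x$ and all $t\ge64$;*

*(T2) $\mathbb E[\rho(x,y)]\le(128\ln n+74)\,\mathrm d(x,y)$ for all $x,y$.*

### 2.3. Distance Function

Let $N$ be the largest power of four with $8\sqrt N\le m$. Draw independent trees $\rho_1,\dots,\rho_N$ from Lemma 2.2. Define $s(x):=\min_a s_{\rho_a}(x)$, and let $h(x)$ be the least index attaining this minimum. The keys of $x$ are

$$\kappa_a(x):=\mathrm d\big(x,\{z\in X: h(z)=a,\ s(z)\le s(x)\}\big).$$

The condition $s(z)\le s(x)$ prevents a rare point with large stretch from harming its neighbors.

Any labeling $f:X\to[N]$ defines a tree

$$\tau_f(x,y):=\begin{cases}\min\{\rho_{f(x)}(x,y),\mathrm{Diam}(X)\}&\text{if }f(x)=f(y),\\ \mathrm{Diam}(X)&\text{otherwise.}\end{cases}$$

Indeed, $\tau_f\ge\mathrm d$. If two sides of a triangle are shorter than $\mathrm{Diam}(X)$ under $\tau_f$, then its three vertices have the same label, so the ultrametric inequality holds.

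Let $\mathcal T$ consist of the trees defined by the labelings $x\mapsto F_i(h(x),\kappa(x))$. There are at most $m$ of them.

**Lemma 2.3.** *For all $x,y\in X$, we have $\mathrm d_{\mathcal T}(x,y)\le2\max\{s(x),s(y)\}\,\mathrm d(x,y)$.*

*Proof.* Assume $s(y)\le s(x)$. Then $\kappa_{h(y)}(x)\le\mathrm d(x,y)$. By Lemma 2.1, some labeling gives $x$ and $y$ a common label $a$ with $\kappa_a(x)\le\mathrm d(x,y)$. Hence there is a point $z$ with $h(z)=a$, $s(z)\le s(x)$ and $\mathrm d(x,z)\le\mathrm d(x,y)$. Therefore
$$\mathrm d_{\mathcal T}(x,y)\le\max\{\rho_a(z,x),\rho_a(z,y)\}\le s(z)\cdot2\,\mathrm d(x,y).\qquad\square$$

**Analysis:** For $c>0$ and $0<u\le1$,
$$1-e^{-cu}\le u^{e^{-c}}.\tag{2}$$
To see this, differentiate $\ln(1-e^{-cu})$ with respect to $\ln u$. The derivative is $cu/(e^{cu}-1)\ge e^{-cu}\ge e^{-c}$, and integrating up to $u=1$ gives (2).

Set $c=\ln(N/(2p))$. Since $N>m^2/256$ and $m^2/p\ge1024$, we have $c\ge\frac1{10}\ln(m^2/p)$. Let $t_0=\max\{64,(128\ln n)/c\}$. For $t\ge t_0$, independence, (T1) and (2) give
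$$\Pr[s(x)>t]\le\big(1-e^{-ct_0/t}\big)^N\le(t_0/t)^{2p}.$$
By (1), $\mathbb E[s(x)^p]\le2t_0^p$. Lemma 2.3 now bounds the $p$-distortion by $2(4t_0^p)^{1/p}\le8t_0$. This proves the first part of Theorem 1.1.

**Remark:** The closest pair structure of Lahn et al. (2025) has update time proportional to the number of trees. With our family, the factor $p$ in that time becomes $O(\sqrt p)$. The preprocessing still samples $\Theta(p)$ trees.

### 2.4. Three Trees for $p\le4$

The $p$-distortion is nondecreasing in $p$, so we may assume $p=4$. Draw four independent trees from Lemma 2.2, and define homes as above. We apply the four-to-three labeling of Petruschka et al. (2026, Section 2).

For every edge of the complete graph on $\{1,2,3,4\}$, choose one endpoint, so that each vertex is chosen at least once. Each of the three perfect matchings defines a labeling, in which $x$ receives the chosen endpoint of the matching edge that contains $h(x)$. For any $x,y$, one of these labelings gives both points the same label, and this label is $h(x)$ or $h(y)$. Let $\mathcal T$ consist of the three corresponding trees.

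Fix $x\ne y$ and put $Z_a=\rho_a(x,y)/\mathrm d(x,y)$. Then
$$\mathrm d_{\mathcal T}(x,y)/\mathrm d(x,y)\le\max\{Z_{h(x)},Z_{h(y)}\}.$$
If $h(x)=a$, then $s_{\rho_b}(x)\ge Z_a$ for all three indices $b\ne a$. By (T1), $\Pr[s_{\rho_b}(x)\ge t]\le(128\ln n)/t$ for every $t>0$. Conditioning on $\rho_a$ and then using (T2), we get
$$\mathbb E\big[Z_a^4\,\mathbf 1_{h(x)=a}\big]\le(128\ln n)^3\,\mathbb E[Z_a]=O(\log^4n).$$
Summing over $a$, for both $x$ and $y$, completes the proof of Theorem 1.1.

## 3. An $O(p\beta)$-Approximation for Decomposable Metrics

In this section, we prove Theorem 1.2. We use the following standard consequence of decomposability, which is proved in Appendix A.

**Lemma 3.1.** *A finite $\beta$-decomposable metric has a random tree $\rho$ such that, for all $x$ and all $t,R>0$,*
$$\Pr[\rho(x,y)>R\text{ for some }y\in B(x,t)]\le16\beta t/R.$$

To bound the stretch of this tree at a point, one has to sum over all distance scales. We limit the number of scales by working in rounds. Each round serves the pairs that were first separated by the previous round, and leaves most smaller balls intact. The even rounds are combined into one set of trees and the odd rounds into another.

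The radii below measure the distance to earlier boundaries, as in Whitney decompositions and their randomized versions (Lee and Naor, 2005).

### 3.1. Construction

Let $N$ be the least power of four with $N\ge2p$, so $4\le N<8p$. For $\theta\in[0,1)$ and $v>0$, let $\lceil v\rceil_\theta$ be the least number of the form $2^{j+\theta}$, $j\in\mathbb Z$, that is at least $v$. Thus $v\le\lceil v\rceil_\theta<2v$. Set $\lceil\infty\rceil_\theta=\infty$.

We build successively finer partitions $\mathcal Q_g$ of $X$, whose parts we call *cells*. We also build positive $1$-Lipschitz functions $r_g$, with $r_g\le\phi_{\mathcal Q_g}$ for $g\ge0$. Initially, $\mathcal Q_{-1}=\mathcal Q_0=\{X\}$, and $r_g\equiv2^{-g}\mathrm{Diam}(X)$ for $g=-2,-1,0$.

**Round $g\ge0$:** Write $r=r_g$, and call $Q(x):=\mathcal Q_{g-1}(x)$ the *root* of $x$. Draw trees $\rho_1,\dots,\rho_N$ from Lemma 3.1 and uniform numbers $\theta,\theta'\in[0,1)$. These choices are independent of each other and of all earlier rounds. Define

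$$s_a(x):=\max\Big\{\beta,\ \max_{y\in Q(x)}\frac{\min\{\rho_a(x,y),\mathrm{Diam}(Q(x))\}}{\mathrm d(x,y)+r(x)}\Big\}.$$

Let $s(x):=\min_a\lceil s_a(x)\rceil_\theta$, and let $h(x)$ be the least index attaining this minimum. Define the keys and the *floor* of $x$ by

$$\kappa_a(x):=\big\lceil r(x)+\mathrm d\big(x,\{z\in Q(x):h(z)=a,\ s(z)\le s(x)\}\big)\big\rceil_{\theta'},\qquad \ell(x):=\beta\lceil r(x)\rceil_\theta.$$

Two points $x,x'$ share a cell of $\mathcal Q_{g+1}$ when all of the following hold:

- they share a cell of $\mathcal Q_g$;
- they have the same home, keys and floor;
- $\rho_a(x,x')\le\ell(x)$ for every $a$.

This is an equivalence relation because each $\rho_a$ is an ultrametric. Finally, set
$$r_{g+1}:=\min\{r_g/2,\ \phi_{\mathcal Q_{g+1}}\}.$$
This function is $1$-Lipschitz, since $\phi_P(x)\le\phi_P(y)+\mathrm d(x,y)$ for every partition $P$. The construction and the initial values give

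$$\mathrm{Diam}(\mathcal Q_{g+1}(x))\le2\beta\,r_g(x)\qquad\text{for all }g\ge-2.\tag{3}$$

In particular, all cells eventually become singletons.

**Trees:** Fix a function $F_i$ from Lemma 2.1, and let $f(x)=F_i(h(x),\kappa(x))$ in round $g$. The *$i$-clusters* of this round are its roots and the sets

$$S(x,R):=\{z\in Q(x): f(z)=f(x),\ \rho_{f(x)}(x,z)\le R,\ \ell(z)\le R\},\qquad R\ge\ell(x).$$

The set $S(x,R)$ has diameter at most $R$. If $S(x,R)$ meets $S(x',R')$ and $R\le R'$, then $S(x,R)\subseteq S(x',R')$. Hence the $i$-clusters of one round form a laminar family, meaning that any two are nested or disjoint.

Every $i$-cluster of round $g$ is a union of cells of $\mathcal Q_{g+1}$. Every cluster of round $g+2$ or later lies inside one such cell. So the $i$-clusters of all even rounds form a laminar family, and the same holds for the odd rounds.

Add $X$ and all singletons to each of these families. Each family then defines a tree, in which the distance between two points is the diameter of the smallest member containing both. Let $\mathcal T$ be the resulting family. It has $16(\sqrt N-1)\le46\sqrt p$ trees.

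### 3.2. Analysis

We first show that the radii rarely shrink by a large factor. The bound does not depend on $\beta$.

**Lemma 3.2.** *Condition on all rounds before round $g$. For every $x$ and every $\varepsilon>0$,*
$$\Pr[r_{g+1}(x)\le\varepsilon\,r_g(x)]\le52N\varepsilon.$$

*Proof.* We may assume $\varepsilon\le1/4$. Let $B=B(x,\varepsilon r(x))$. Since $r\le\phi_{\mathcal Q_g}$, the ball $B$ lies in one cell of $\mathcal Q_g$, and hence in one root. It suffices to bound the probability that $\mathcal Q_{g+1}$ splits $B$.

We use the following fact about rounding. Suppose that the largest and smallest values of a positive function on $B$ have ratio at most $(1+\eta)/(1-\eta)$, where $\eta\le1/2$. After rounding with an independent uniform offset, the function is nonconstant with probability at most $\log\frac{1+\eta}{1-\eta}\le4\eta$.

*Floors.* The function $r$ is $1$-Lipschitz. So $\ell$ is nonconstant on $B$ with probability at most $4\varepsilon$.

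*Trees.* By Lemma 3.1, except with probability $32N\varepsilon$,
$$\rho_a(x,x')\le\beta r(x)/2\qquad\text{for all }a\text{ and all }x'\in B.\tag{4}$$

*Homes.* Suppose that (4) holds, and replace $x$ by $x'\in B$ in the definition of $s_a$. Each denominator changes by a factor in $[1-2\varepsilon,1+2\varepsilon]$, and remains at least $r(x)/2$. By the ultrametric inequality, each numerator either is unchanged or is at most $\beta r(x)/2$ for both points. In the latter case, both fractions are at most $\beta$. Therefore
$$\frac{s_a(x)}{1+2\varepsilon}\le s_a(x')\le\frac{s_a(x)}{1-2\varepsilon}.$$
Except with probability $8N\varepsilon$ over $\theta$, all the functions $\lceil s_a\rceil_\theta$ are constant on $B$. Then $s$ and $h$ are constant on $B$ as well.

*Keys.* Suppose that $s$ is constant on $B$. Then the set appearing in the definition of $\kappa_a$ is the same for all points of $B$. If this set is empty, the key is infinite throughout $B$. Otherwise, the quantity being rounded is $2$-Lipschitz on $B$ and is at least $r(x)$ at $x$. So all keys are constant on $B$, except with probability $8N\varepsilon$ over $\theta'$.

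These exceptional events have total probability at most $52N\varepsilon$. Outside them, $B$ lies in one cell of $\mathcal Q_{g+1}$, because $\beta r(x)/2\le\ell(x)$. $\square$

For the rest of this section, fix distinct points $x,y$ and put $\delta=\mathrm d(x,y)$. Let $G\ge1$ be the first index for which $\mathcal Q_G$ separates them. In round $G$ they have a common root $Q$, and
$$r_G(x)\le\delta,\qquad r_G(y)\le\delta.\tag{5}$$
From now on, $r,s,h,\kappa,\ell$ and $\rho_a$ refer to round $G$.

**Lemma 3.3.** $\mathrm d_{\mathcal T}(x,y)\le9\max\{s(x),s(y)\}\,\delta$.

*Proof.* Assume $s(y)\le s(x)$, and let $R=9s(x)\delta$. If $\mathrm{Diam}(Q)\le R$, the cluster $Q$ gives the bound. Suppose that $\mathrm{Diam}(Q)>R$.

By (5), $\kappa_{h(y)}(x)\le4\delta$. By Lemma 2.1, some labeling gives $x$ and $y$ a common label $a$ with $\kappa_a(x)\le4\delta$. Hence there is a point $z\in Q$ with $s_a(z)\le s(x)$ and $r(x)+\mathrm d(x,z)\le4\delta$. It follows that $r(z)\le4\delta$, and that both $x$ and $y$ are within distance $5\delta$ of $z$.

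The definition of $s_a(z)$ now gives $\rho_a(z,x)\le R$ and $\rho_a(z,y)\le R$. Thus $\rho_a(x,y)\le R$. Both floors are at most $2\beta\delta\le R$, so the cluster $S(x,R)$ of this labeling contains both points. $\square$

Next, we bound the number of scales that round $G$ must serve. Let $\xi_g(x):=r_{g-2}(x)/r_g(x)$. Let $\mathcal E$ be the event that $\delta\le r_{G-2}(x)$ and $\delta\le r_{G-2}(y)$.

**Lemma 3.4.** $\mathbb E\big[\mathbf 1_{\mathcal E}\,(1+\log\xi_G(x))^p\big]^{1/p}=O(p)$, *and the same holds for $y$.*

*Proof.* We omit the argument $x$. By Lemma 3.2, conditioned on the rounds before round $g$, the expectation of $(r_g/r_{g+1})^{1/2}$ is at most
$$\int_0^\infty\min\{1,52N/u^2\}\,du=2\sqrt{52N}.$$
This bound also holds for $g=-1$, where the ratio is $2$. Applying it twice shows that, for $g\ge1$, the expectation of $\xi_g^{1/2}$ given $r_{g-2}$ is at most $208N$.

By (5), $1\le\delta/r_G=\xi_G\,\delta/r_{G-2}$. Consequently,
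$$\mathbf 1_{\mathcal E}\,\xi_G^{1/4}\le\sum_{g\ge1}\mathbf 1_{\delta\le r_{g-2}}\Big(\frac{\delta}{r_{g-2}}\Big)^{1/4}\xi_g^{1/2}.$$
The radii decrease by a factor of at least two in every round. So the coefficients of the terms $\xi_g^{1/2}$ always sum to at most $1/(1-2^{-1/4})<7$. Taking expectations term by term gives $\mathbb E[\mathbf 1_{\mathcal E}\,\xi_G^{1/4}]\le1456N$.

By Markov's inequality, for all $u\ge0$,
$$\Pr\big[\mathcal E\text{ and }\log\xi_G>4\log(1456N)+4u\big]\le2^{-u}.$$
The required $p$-th moment norm is therefore $O(\log N+p)=O(p)$. $\square$

**Proof of Theorem 1.2.** If $\mathcal E$ fails, then (3) gives $\mathrm d_{\mathcal T}(x,y)\le\mathrm{Diam}(Q)\le2\beta\delta$. It remains to bound the contribution of $\mathcal E$.

The event $\{G=g\}$ is determined before round $g$. On this event, $\mathcal E$, $Q$, $r$ and $\xi_G$ are also determined before round $g$. Condition on those earlier rounds. The trees of round $G$ are then still independent samples from Lemma 3.1.

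Suppose that $s_a(x)>t$ for some $t\ge2\beta$. Then some $w\in Q$ satisfies
$$\min\{\rho_a(x,w),\mathrm{Diam}(Q)\}>t\,(\mathrm d(x,w)+r(x)).$$
By (3), $\mathrm d(x,w)+r(x)<r_{G-2}(x)$. So there is an integer $j$ with $1\le j\le1+\log\xi_G(x)$ and
$$2^{j-1}r(x)\le\mathrm d(x,w)+r(x)<2^jr(x).$$
For this $j$, we have $w\in B(x,2^jr(x))$ and $\rho_a(x,w)>t\,2^{j-1}r(x)$. By Lemma 3.1, for each fixed $j$ such a point exists with probability at most $32\beta/t$.

Let $t_0=64\beta(1+\log\xi_G(x))$. We sum over $j$, and use independence together with $s(x)\le2\min_as_a(x)$. This gives
$$\Pr[s(x)>t]\le(t_0/t)^N\le(t_0/t)^{2p}\qquad\text{for all }t\ge t_0.$$
By (1), the conditional expectation of $s(x)^p$ is at most $2t_0^p$. Lemma 3.4 then gives $\mathbb E[\mathbf 1_{\mathcal E}\,s(x)^p]^{1/p}=O(p\beta)$, and likewise for $y$. The theorem follows from Lemma 3.3. $\square$

## 4. Lower Bounds

In this section, we prove Theorem 1.3. A stretched edge need not increase the transport estimate, because a plan can route mass around it. Section 4.1 prevents this with a reduction. Sections 4.2 and 4.3 apply the reduction to grids and to graphs of large girth. The extension to weighted trees is in Appendix A.

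### 4.1. Reduction

**Lemma 4.1.** *Let $Y$ be a finite metric space, let $E$ be a nonempty set of pairs at distance $1$, and let $L,M\ge1$ be integers. Suppose that every family $\mathcal T$ of $m$ trees on $Y$ has $\mathrm d_{\mathcal T}\ge L$ on at least a $1/M$ fraction of $E$. Let $X$ contain $M$ copies of $Y$ at mutual distances at least $L$. Then every random family of $m$ trees on $X$ has approximation factor at least $\frac12LM^{-1/p}$.*

*Proof.* In each copy $j$, choose a uniform pair $(x_j,y_j)$ from $E$. Make these choices independently of each other and of $\mathcal T$. Let $\mu$ be uniform on the points $x_j$, and let $\nu$ be uniform on the points $y_j$. Then $W_p(\mu,\nu)=1$.

A tree on $X$ restricts to a tree on each copy. So for every fixed $\mathcal T$, with probability at least $1-(1-1/M)^M\ge1/2$, some $j$ has $\mathrm d_{\mathcal T}(x_j,y_j)\ge L$. In that case, the whole support of $\nu$ is at tree distance at least $L$ from $x_j$. Since $x_j$ has mass $1/M$, we get $W_{\mathcal T,p}(\mu,\nu)\ge LM^{-1/p}$.

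By averaging, some fixed choice of $\mu$ and $\nu$ has $\mathbb E[W_{\mathcal T,p}(\mu,\nu)]\ge\frac12LM^{-1/p}$. $\square$

### 4.2. The Number of Trees

We use Lebesgue's covering theorem (see Hurewicz and Wallman, 1941). Suppose that finitely many relatively open sets cover a $k$-dimensional cube, and that none of them meets two opposite faces. The theorem states that some point lies in at least $k+1$ of the sets.

**Lemma 4.2.** *Let $k=\max\{1,m(m-1)\}$, and let $Y=\{0,\dots,L\}^k$ with the $\ell_\infty$ metric. For every family $\mathcal T$ of $m$ trees on $Y$, some pair at distance $1$ has $\mathrm d_{\mathcal T}\ge L$.*

*Proof.* For $m=1$, apply the ultrametric inequality along the path from $0$ to $L$.

Let $m\ge2$, and suppose that no such pair exists. Let $P_i$ be the partition in which two points share a part when their distance in the $i$-th tree is less than $L$. Every part has diameter less than $L$. Every pair at distance $1$ lies in a common part of some $P_i$.

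For $u\in[0,L]^k$, round each coordinate independently to its floor or its ceiling, preserving its expectation. Let $\pi_u$ be the resulting distribution on $Y$. It depends continuously on $u$, and its support has diameter at most $1$. For each $i$ and each $C\in P_i$, define the open set
$$O_{i,C}:=\{u\in[0,L]^k:\pi_u(C)>1/m\}.$$

These sets cover the cube. Indeed, take any $x$ in the support of $\pi_u$. The parts $P_1(x),\dots,P_m(x)$ cover that support, and all of them contain $x$. Their masses therefore sum to at least $1+(m-1)\pi_u(x)>1$.

No set $O_{i,C}$ meets two opposite faces. If $u$ lies on a face, then $\pi_u$ is supported on that face. So $C$ would contain two points at distance $L$.

Finally, for each $i$ and $u$, at most $m-1$ parts of $P_i$ have mass greater than $1/m$. Hence every $u$ lies in at most $m(m-1)=k$ of the sets. This contradicts Lebesgue's theorem. $\square$

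**Proof of Theorem 1.3(a).** Let $E$ consist of all pairs of the grid at distance $1$, and let $M=|E|\le(3(L+1))^k\le(6L)^k$. Place $M$ translates of the grid in $\mathbb R^k$ at mutual distances at least $L$. This space has $n=M(L+1)^k\le(12L^2)^k$ points. By Lemmas 4.1 and 4.2, and since $p>k$, the approximation factor is at least
$$\tfrac12L(6L)^{-k/p}\ge\tfrac1{12}L^{1-k/p}=\Omega\big(n^{(1/k-1/p)/2}\big).\qquad\square$$

### 4.3. The Approximation Factor

For integers $q\ge4$ and $g\ge3$, there is a connected $q$-regular graph of girth at least $g$ with at most $q^g$ vertices (Erdős and Sachs, 1963).

**Proof of Theorem 1.3(b).** Let $L=\lfloor\log(n/2)/(2\log(4m))\rfloor$. Every approximation factor is at least $1$, so we may assume $L\ge2$. Take a graph as above with $q=4m$ and $g=2L$. Let $Y$ be its shortest path metric and $E$ its edge set. Then $|Y|\le n/2$ and $|E|=2m|Y|$.

Fix a tree $\rho$ on $Y$. Each equivalence class of the relation $\rho<L$ lies in a ball of radius $L-1$. By the girth condition, each class induces a forest. Hence fewer than $|Y|$ edges have $\rho<L$. For any family of $m$ trees, at least half of $E$ therefore has $\mathrm d_{\mathcal T}\ge L$.

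Take two copies of $Y$, with all distances between the copies equal to $\max\{L,\mathrm{Diam}(Y)\}$. Add distant points until there are $n$ points. Lemma 4.1 with $M=2$ gives an approximation factor of at least $L/4$. $\square$

## A. Missing Proofs and Details

**Proof of Lemma 2.2.** Mendel and Naor (2007, Lemma 3.1) proved the following. For every $R>0$, there is a random partition $P$ into parts of diameter at most $R$ such that, for all $x$ and all $0<u\le R/8$,
$$\Pr[B(x,u)\subseteq P(x)]\ge\Big(\frac{|B(x,R/8)|}{|B(x,R)|}\Big)^{16u/R}.$$
Let $R_j=8^{-j}\mathrm{Diam}(X)$. For $j\ge1$, draw such partitions $P_j$ independently with $R=R_j$. For $x\neq y$, set $\rho(x,y)=R_{j-1}$, where $P_j$ is the first partition that separates $x$ and $y$. This defines a tree.

Let $t\ge64$. If $B(x,8R_j/t)\subseteq P_j(x)$ for every $j$, then $s_\rho(x)\le t$. The product of the probability bounds telescopes, and is at least $n^{-128/t}$. This proves (T1).

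For (T2), let $\delta=\mathrm d(x,y)$. If $R_j\ge8\delta$, then $P_j$ separates the pair with probability at most
$$\frac{16\delta}{R_j}\ln\frac{|B(x,R_j)|}{|B(x,R_{j+1})|}.$$
These levels contribute at most $128\,\delta\ln n$ to $\mathbb E[\rho(x,y)]$. The remaining levels contribute at most $\sum_{j:R_j<8\delta}R_{j-1}\le74\delta$. $\square$

**Proof of Lemma 3.1.** Fix a diameter bound $D$. Repeatedly draw a partition $P$ from the definition of decomposability, together with an independent uniform threshold $u\in[0,D/\beta)$. In each trial, assign all points $z$ that are still unassigned and have $\phi_P(z)>u$. Points assigned in the same trial and lying in the same part of $P$ form a class. The classes have diameter at most $D$.

An unassigned point $x$ is assigned in each trial with probability at least $1/2$. Call a trial *risky* if $|\phi_P(x)-u|\le t$. This has probability at most $2\beta t/D$. If no trial is risky up to and including the one that assigns $x$, then $B(x,t)$ lies in one class. Hence the ball is split with probability at most
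$$\sum_{i\ge0}2^{-i}\cdot2\beta t/D=4\beta t/D.$$

Construct such a partition for each power of two $D<\mathrm{Diam}(X)$, and use the trivial partition for larger $D$. For $x\ne y$, let $\rho(x,y)=2D$, where $D$ is the largest scale whose partition separates them. This defines a tree. If $\rho(x,y)>R$ for some $y\in B(x,t)$, then the ball is split at some scale $D>R/2$. Summing over these scales gives a probability of at most $16\beta t/R$. $\square$

**Weighted trees in Theorem 1.3.** Let $T$ be a weighted tree whose path metric $\mathrm d_T$ dominates $\mathrm d$ on $X$. It suffices to find two dominating ultrametrics whose minimum is at most $12\,\mathrm d_T$. We use the standard one-third shift (see Chan, 1998).

Root $T$, regard its edges as segments, and let $\psi$ be the distance from the root. Fix a power of two $U\ge6\,\mathrm{Diam}(T)$. Consider two systems of intervals: the half-open dyadic intervals of length at most $U$, and their translates by $U/3$.

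For either system, the connected components of the sets $\psi^{-1}(I)$ form a laminar family. A component of $\psi^{-1}(I)$ has $\mathrm d_T$-diameter at most $2|I|$. Intersect the components with $X$, and form a dominating ultrametric as in Section 3.1.

Now let $x\ne y$ and $\delta=\mathrm d_T(x,y)$. The image under $\psi$ of the path from $x$ to $y$ is an interval of length at most $\delta$. Let $D$ be the power of two in $(3\delta,6\delta]$. Since $3$ does not divide $U/D$, the endpoints of the length-$D$ intervals of one system are at distance at least $D/3>\delta$ from those of the other. So in one of the two systems, the image lies in a single interval of length $D$. The corresponding ultrametric gives the pair a distance of at most $2D\le12\delta$. $\square$
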